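# Upper entropy and least favorable pairs in a near-optimal number of rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The upper entropy of a 2-monotone lower probability on $n$ outcomes can be computed in polynomial time, through a long sequence of dependent oracle queries. We determine, up to logarithmic factors, how many rounds of parallel queries are needed to approximate it on large spaces. Additive error $\epsilon$ takes $\tilde O(\epsilon^{-1/2})$ rounds. Relative error $\gamma$ on every coordinate of the maximum entropy distribution takes $\tilde O(1/\gamma)$ rounds. Both bounds are polylogarithmic in $n$, and we prove that both exponents are optimal. They follow from one algorithm for a pair of credal sets, which approximates the Huber–Strassen likelihood ratio at every outcome and the smallest Kullback–Leibler divergence between the two sets.

## 1 Introduction

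A credal set describes partial knowledge by a convex set of probabilities, and its upper entropy is the standard measure of the total uncertainty it carries (Klir, 2006; Hüllermeier and Waegeman, 2021). For 2-monotone lower probabilities, entropy maximization is a special case of a classical problem in robust statistics. Huber and Strassen (1973) showed that two such credal sets contain a *least favorable pair*, whose likelihood ratio gives the minimax tests between them. If the second set contains only the uniform distribution, the first member of the pair has maximum entropy.

Vu, Destercke and Pichon (2026) showed that the algorithm of Abellán and Moral (2006) can be made strongly polynomial, and reduced upper entropy to $O(n)$ submodular minimizations. For large spaces they recommend the Frank–Wolfe method, which evaluates one batch of $n$ events per iteration, but they do not bound the number of iterations. They also ask what submodular optimization can do for other quantities, such as Kullback–Leibler (KL) divergences.

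We ask how many batches, or *rounds*, are necessary when each may hold polynomially many queries. This question has been studied for submodular minimization. Exact minimization needs $\tilde\Omega(n)$ rounds (Chakrabarty et al., 2022). For additive error $\epsilon$, $\tilde O(n^{1/3}\epsilon^{-2/3})$ rounds suffice (Chakrabarty et al., 2023) and $\tilde\Omega(1/\epsilon)$ are needed (Chakrabarty, Chen and Khanna, 2021). Iteration counts with little or no dependence on $n$ are known for special structures, such as matroid intersection with additive error (Blikstad and Tu, 2024) and densest subgraphs of explicit graphs (Nguyen and Ene, 2024).

To our knowledge, no published bound for upper entropy with a general oracle is polylogarithmic in $n$, even at fixed accuracy. Moreover, an additive guarantee for submodular minimization does not control individual probabilities, which may be far smaller than the error.

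Our contributions are as follows.

- We approximate the least favorable likelihood ratio at every outcome, for two credal sets whose probabilities are at least inverse-polynomial in $n$. After $T$ rounds, its relative error is $\tilde O(1/T)$ and the error on the KL divergence is $\tilde O(1/T^2)$ (Theorem 1, Section 4).
- For every 2-monotone lower probability, we enclose the upper entropy in a certified interval of length $\epsilon$ in $O(\epsilon^{-1/2}\log^{5/2}(n/\epsilon))$ rounds. We also find every coordinate of the maximum entropy distribution, however small, with relative error $\gamma$ in $O(\gamma^{-1}\log^2 n\log(n/\gamma))$ rounds (Theorems 2 and 3, Section 5).
- We show that $\Omega(\epsilon^{-1/2})$ and $\Omega(1/\gamma)$ rounds are necessary on large spaces (Theorem 4, Section 6).

Several tools come from earlier work. We use randomized smoothing (Duchi et al., 2012), with Hessian estimates modeled on those of Abernethy et al. (2014, 2015) for the maximum function. Our iteration combines the estimate sequences of Nesterov (2005) with a variable quadratic weight inspired by area convexity (Sherman, 2017; Jambulapati et al., 2022). The main new step is Proposition 1 in Section 3: smoothing at scale $1/k^2$ moves *every coordinate* of the solution by only $\tilde O(1/k)$. This confines the iteration to small boxes, where it converges linearly.

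## 2 Preliminaries

### 2.1 2-monotone lower probability

Let $\Omega=\{1,\dots,n\}$ with $n\ge2$. Logarithms are natural. Products, quotients and functions of vectors are taken coordinatewise.

A lower probability is a monotone map $\mu:2^\Omega\to[0,1]$ with $\mu(\emptyset)=0$ and $\mu(\Omega)=1$. It is *2-monotone* if its dual $\bar\mu(A)=1-\mu(\Omega\setminus A)$ is submodular. Its credal set $\mathcal P(\mu)$ is then the base polyhedron $B(\bar\mu)$, where
$$B(\nu)=\{p:\ p(A)\le\nu(A)\ \forall A\subseteq\Omega,\ p(\Omega)=\nu(\Omega)\}.$$
The upper expectation is $\overline E(u)=\max_{p\in\mathcal P(\mu)}\langle p,u\rangle$.

We recall two standard facts (Fujishige, 2005). First, sort $\Omega$ by decreasing $u_i$ and let $A_j$ consist of the first $j$ elements. The *greedy vertex* $g(u)$ gives mass $\bar\mu(A_j)-\bar\mu(A_{j-1})$ to the $j$th element. It lies in $\mathcal P(\mu)$ and attains $\overline E(\phi(u))$ for every nondecreasing $\phi$. Second, $\overline E(u)=\int_0^\infty\bar\mu(\{u>t\})\,dt$ for $u\ge0$. Hence
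$$\overline E(u\wedge u')+\overline E(u\vee u')\le\overline E(u)+\overline E(u')\qquad(u,u'\ge0).\tag{1}$$

We access $\mu$ through a value oracle. In a *round*, an algorithm submits a batch of events chosen from its random draws and the answers of earlier rounds. Real arithmetic, elementary functions and sampling have unit cost. Our algorithms perform polynomially many such operations.

### 2.2 Upper entropy and least favorable pairs

The upper entropy is $\mathrm{UE}(\mu)=\max_{p\in\mathcal P(\mu)}H(p)$, where $H(p)=-\sum_ip_i\log p_i$. Its maximizer is described by the chain that Vu et al. compute.

**Fact 1** (Fujishige, 1980, 2005). *Let $\nu$ be monotone and submodular with $\nu(\emptyset)=0$, and let $p^*$ maximize $H$ on $B(\nu)$. For every real $\alpha$, the set $S_\alpha=\{i:p_i^*\le\alpha\}$ is the largest minimizer of $\nu(A)-\alpha|A|$, and $p^*(S_\alpha)=\nu(S_\alpha)$.*

For two 2-monotone lower probabilities $\mu_1,\mu_2$, write $\mathcal P_j,\overline E_j,g^j$ for the associated objects. With $\mathrm{KL}(p\|q)=\sum_ip_i\log(p_i/q_i)$, define
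$$\underline{\mathrm{KL}}(\mu_1\|\mu_2)=\min_{p\in\mathcal P_1,\,q\in\mathcal P_2}\mathrm{KL}(p\|q),\qquad D(y)=-2\overline E_1(y)-\log\overline E_2(e^{-2y}).$$
Jensen's inequality gives $\mathrm{KL}(p\|q)\ge-2\langle p,y\rangle-\log\langle q,e^{-2y}\rangle$. Therefore
$$D(y)\le\underline{\mathrm{KL}}(\mu_1\|\mu_2)\qquad\text{for all }y\in\mathbb R^n.\tag{2}$$
This lower bound is evaluated in one round.

Until Section 5, we assume that
$$\mu_1(\{i\})\ge\tau\quad\text{and}\quad\mu_2(\{i\})\ge\tau\qquad\text{for all }i,\tag{3}$$
where $\tau>0$. Then $\tau\le1/n$. We put $\Lambda=\log(2/\tau)\ge\log(2n)>1$.

**Fact 2** (Huber and Strassen, 1973). *There are $p^*\in\mathcal P_1$ and $q^*\in\mathcal P_2$ whose likelihood ratio $\pi^*=q^*/p^*$ satisfies, for all $t$,*
$$p^*(\pi^*>t)=\bar\mu_1(\pi^*>t),\qquad q^*(\pi^*\le t)=\bar\mu_2(\pi^*\le t).$$

Fix such a pair and set $y^*=\frac12\log\pi^*$. By the integral formula, $p^*$ attains $\overline E_1(\phi(y^*))$ and $q^*$ attains $\overline E_2(\phi(-y^*))$ for every nondecreasing $\phi$.

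If $\mu_2$ is uniform, this gives $H(p)\le\langle p,-\log p^*\rangle\le H(p^*)$ for all $p\in\mathcal P_1$. Thus $p^*$ has maximum entropy, and $\underline{\mathrm{KL}}(\mu_1\|\mu_2)=\log n-\mathrm{UE}(\mu_1)$.

## 3 Smoothing the upper expectation

### 3.1 Local smoothness

Let $Z_1,\dots,Z_n$ be independent Gumbel variables, with density $\exp(-z-e^{-z})$. They satisfy
$$\mathbb Ee^{\theta Z_i}=\Gamma(1-\theta)\ \ (\theta<1),\qquad\mathbb EZ_i>0,\qquad\mathbb E\max_iZ_i\le\log(2n).$$
For a parameter $k\ge2$, define
$$\Psi(y)=\mathbb E\,\overline E\big(e^{y+Z/k^2}\big),\qquad\psi(y)=\nabla\Psi(y)=\mathbb E\big[g(y+Z/k^2)\,e^{y+Z/k^2}\big].$$
The gradient can be estimated in one round by sampling $Z$.

**Example 1.** For a belief function with mass function $m$, we have $\overline E(u)=\sum_Am(A)\max_{i\in A}u_i$. Max-stability of the Gumbel law gives
$$\Psi(y)=\Gamma(1-k^{-2})\sum_Am(A)\Big(\sum_{i\in A}e^{k^2y_i}\Big)^{1/k^2}.$$
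So the smoothing replaces each maximum by a norm of large exponent.

**Lemma 1.** *The function $\Psi$ is convex and nondecreasing. If $\|d\|_\infty\le1/(4k^2)$, then*
$$\Psi(y+d)\le\Psi(y)+\langle\psi(y),d\rangle+2k^2\langle\psi(y),d^2\rangle.$$

*Proof.* The map $x\mapsto\overline E(e^x)$ is convex and nondecreasing, and it is submodular by (1). These properties pass to $\Psi$. The Gumbel density and its derivative are $O(e^{-|z|})$, so we can differentiate $\psi$ by differentiating the density. Thus $\Psi$ is $C^2$, and its Hessian $W$ satisfies
$$W_{ii}=k^2\,\mathbb E\big[g_i(y+Z/k^2)\,e^{y_i+Z_i/k^2}(1-e^{-Z_i})\big]\le k^2\psi_i.$$
Submodularity gives $W_{ij}\le0$ for $i\ne j$. The identity $\Psi(y+t\mathbf 1)=e^t\Psi(y)$ gives $\sum_jW_{ij}=\psi_i\ge0$. Hence $W$ is diagonally dominant, and $0\preceq W\preceq2k^2\operatorname{diag}(\psi)$.

Put $R(t)=\langle\psi(y+td),d^2\rangle$. By the Cauchy–Schwarz inequality for $W$ at $y+td$,
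$$R'(t)=(d^2)^{\top}Wd\le2k^2\|d\|_\infty R(t)\le R(t)/2.$$
So $R(t)\le2R(0)$ on $[0,1]$. The second derivative of $\Psi(y+td)$ is then at most $4k^2R(0)$, and Taylor's formula gives the claim. ∎

For the pair $\mu_1,\mu_2$, let
$$G(y,w)=\Psi_1(w+y)+\Psi_2(w-y),\qquad F(y)=G(y,0).$$
The function $G$ is convex, with gradients
$$b=\nabla_yG=\psi^1(w+y)-\psi^2(w-y),\qquad a=\nabla_wG=\psi^1(w+y)+\psi^2(w-y)>0.$$
By Lemma 1, whenever $|u|+|v|\le1/(4k^2)$ in every coordinate,
$$G(y+u,w+v)\le G(y,w)+\langle b,u\rangle+\langle a,v\rangle+2k^2\langle a,(|u|+|v|)^2\rangle.\tag{4}$$

### 3.2 The smoothed solution

**Lemma 2.** *The function $F$ has a unique minimizer $y^\circ$, and $\|y^\circ\|_\infty\le\Lambda/2$. The vector $c=\psi^1(y^\circ)=\psi^2(-y^\circ)$ satisfies $c_i\ge\tau$ and $c_i\ge\tau^2\sum_jc_j$. For all $y$,*
$$F(y)-F(y^\circ)\ge\langle c,(y-y^\circ)^2\rangle.\tag{5}$$

*Proof.* By (3), $F$ is coercive, so it has a minimizer, at which the two gradients agree. With $\kappa=\Gamma(1-k^{-2})\in[1,2]$, we have $\kappa\tau e^y\le\psi^j(y)\le\kappa e^y$. This gives $\tau\le e^{2y_i^\circ}\le1/\tau$ and $\kappa\tau\le c_i\le\kappa$. The stated bounds follow, since $n\le1/\tau$.

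Let $d=y-y^\circ$. Bounding each upper expectation below by the greedy vertex used at $y^\circ$ gives $F(y)\ge\langle c,e^d+e^{-d}\rangle$, with equality at $d=0$. This proves (5) and uniqueness. ∎

To compare $y^\circ$ with $y^*$, we use a second consequence of submodularity.

**Lemma 3.** *Let $u,u'>0$, and let $p$ and $p'$ attain $\overline E(u)$ and $\overline E(u')$. Then $\langle p-p',u'(u/u')^\lambda\rangle$ is nonnegative for $\lambda>1$ and nonpositive for $\lambda<0$.*

*Proof.* For $t>0$, inequality (1) gives
$$\overline E(u\wedge tu')+\overline E(u\vee tu')\le\langle p,u\rangle+\langle p',tu'\rangle.$$
Bound the two terms on the left from below using $p$ and $p'$, in either order. This yields
$$\langle p-p',(u-tu')_+\rangle\ge0,\qquad\langle p-p',(tu'-u)_+\rangle\le0.$$
Integrate against $\lambda(\lambda-1)t^{\lambda-2}dt$ on $(0,\infty)$, using the first inequality if $\lambda>1$ and the second if $\lambda<0$. In both cases, the positive part integrates to $u'(u/u')^\lambda$. ∎

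Let $p^\circ=\mathbb Eg^1(y^\circ+Z/k^2)\in\mathcal P_1$ and $q^\circ=\mathbb Eg^2(-y^\circ+Z/k^2)\in\mathcal P_2$.

**Proposition 1.** *We have*
$$\|y^\circ-y^*\|_\infty\le\frac{5\Lambda}{k},\qquad\mathrm{KL}(p^\circ\|q^\circ)\le D(y^\circ)+\frac{14\Lambda}{k^2}.$$

*Proof.* Let $\xi\in[\tau,1]$ be any function of $Z$. The map $\theta\mapsto\log(\mathbb E[\xi e^{\theta Z_i}]/\mathbb E\xi)$ is convex, vanishes at $0$, and is at most $\Lambda$ at $\pm1/2$. Therefore
$$e^{-2|\theta|\Lambda}\,\mathbb E\xi\le\mathbb E[\xi e^{\theta Z_i}]\le e^{2|\theta|\Lambda}\,\mathbb E\xi\qquad(|\theta|\le1/2).\tag{6}$$
Taking for $\xi$ a coordinate of a greedy vertex, with $\theta=1/k^2$, gives
$$\big|\log(p^\circ e^{y^\circ}/c)\big|\le2\Lambda/k^2,\qquad\big|\log(q^\circ e^{-y^\circ}/c)\big|\le2\Lambda/k^2.\tag{7}$$

*First inequality.* Put $d=y^\circ-y^*$ and $c^*=p^*e^{y^*}=q^*e^{-y^*}$. Apply Lemma 3 twice:

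- to $\mu_1$, with $u=e^{y^\circ+Z/k^2}$, $u'=e^{y^*}$ and $\lambda=k$;
- to $\mu_2$, with $u=e^{-y^\circ+Z/k^2}$, $u'=e^{-y^*}$ and $\lambda=-k$.

Writing $g^1,g^2$ for the greedy vertices at these two vectors $u$, we get
$$\langle g^1,e^{y^*+kd+Z/k}\rangle\ge\langle c^*,e^{kd+Z/k}\rangle,\qquad\langle g^2,e^{-y^*+kd-Z/k}\rangle\le\langle c^*,e^{kd-Z/k}\rangle.$$
Take expectations, and use (6) together with $\Gamma(1+1/k)\le1\le\Gamma(1-1/k)$:
$$e^{-2\Lambda/k}\langle q^\circ,e^{-y^*+kd}\rangle\le\langle c^*,e^{kd}\rangle\le e^{2\Lambda/k}\langle p^\circ,e^{y^*+kd}\rangle.$$
Substitute $y^*=y^\circ-d$ and apply (7). Since $k\ge2$,
$$\langle c,e^{(k+1)d}\rangle\le e^{6\Lambda/k}\langle c,e^{(k-1)d}\rangle.$$
Let $\bar c=c/\sum_jc_j$ and $N=\langle\bar c,e^{(k+1)d}\rangle^{1/(k+1)}$. Jensen's inequality gives $\langle\bar c,e^{(k-1)d}\rangle\le N^{k-1}$, so $N\le e^{3\Lambda/k}$. Since $\bar c_i\ge\tau^2$, we obtain
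$$d_i\le\log N+\frac{2\Lambda}{k+1}\le\frac{5\Lambda}{k}.$$
Exchanging $\mu_1$ and $\mu_2$ gives the same bound for $-d_i$.

*Second inequality.* By (7), $\mathrm{KL}(p^\circ\|q^\circ)\le-2\langle p^\circ,y^\circ\rangle+4\Lambda/k^2$. By convexity and monotonicity of $\overline E_1$,
$$\overline E_1(y^\circ)\le\mathbb E\langle g^1,y^\circ+Z/k^2\rangle\le\langle p^\circ,y^\circ\rangle+\Lambda/k^2.$$
Similarly, using (6) and (7),
$$\overline E_2(e^{-2y^\circ})\le\mathbb E\langle g^2,e^{-2y^\circ+2Z/k^2}\rangle\le e^{4\Lambda/k^2}\langle q^\circ,e^{-2y^\circ}\rangle\le e^{8\Lambda/k^2}.$$
Hence $D(y^\circ)\ge-2\langle p^\circ,y^\circ\rangle-10\Lambda/k^2$, which completes the proof. ∎

## 4 Computing least favorable pairs via convex optimization

The quadratic bound (4) has weights $a$ that depend on the point and may change greatly between iterations. Algorithm 1 uses the current weights in its update, and compensates for their change through the second argument of $G$.

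**Algorithm 1: Accelerated phase**

*Input:* $k\ge2$; a box $X$ with sides at most $\rho$; a point $y_0\in X$; an accuracy $\delta$.

1. Set $s=\lceil64k^2\rho\rceil$ and $z_0=y_0$. Write $s_t=s+t$.
2. For $t=0,\dots,3s-1$:
   - Set $\theta_t=(s_ty_t+z_t)/s_{t+1}$ and $w_t=-(z_t-y_0)^2/(2\rho s_{t+1})$.
   - In one round, obtain estimates $\hat a_t>0$ and $\hat b_t$ of $a$ and $b$ at $(\theta_t,w_t)$, each with $\ell_1$ error at most $\delta$.
   - Let $z_{t+1}$ be the coordinatewise projection on $X$ of $y_0-\rho(\hat b_0+\dots+\hat b_t)/\hat a_t$.
   - Set $y_{t+1}=(s_ty_t+z_{t+1})/s_{t+1}$.
3. Return $y_{3s}$.

**Proposition 2.** *Suppose that $y^\circ\in X$ and $k\rho\ge1$. If all estimates have the required accuracy, the output $y$ of Algorithm 1 lies in $X$ and satisfies*
$$F(y)-F(y^\circ)\le\tfrac12\big(F(y_0)-F(y^\circ)\big)+3\rho\delta.$$

The proof is in Appendix A. A phase takes $O(k^2\rho)$ rounds, and Proposition 1 lets us choose $\rho=O(\Lambda/k)$ once the problem for $k/2$ is solved. This leads to Algorithm 2.

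**Algorithm 2: Least favorable pair**

*Input:* $\mu_1,\mu_2$ satisfying (3); a power of two $K\ge2$.

1. Set $y=0$, $\eta=\tau/(nK^4)$ and $J=\lceil\log_2(8ne^{\Lambda/2}/(\tau\eta^2))\rceil$.
2. For $k=2,4,\dots,K$:
   - Set $\rho=34\Lambda/k$ and $\delta=\tau\eta^2/(12\rho)$.
   - Set $X=\{x:\|x-y\|_\infty\le\rho/2,\ \|x\|_\infty\le\Lambda/2\}$.
   - Keeping $X$ fixed, repeat $J$ times: replace $y$ by the output of Algorithm 1 started at $y$.
3. Let $\hat p$ and $\hat q$ be sample means of $g^1(y+Z/K^2)$ and $g^2(-y+Z/K^2)$, with sampling error at most $\tau/(2K^2)$ in each coordinate.
4. Return $y$, $\hat p$, $\hat q$ and $D(y)$.

**Theorem 1.** *Assume (3) and let $\zeta\in(0,1)$. Algorithm 2 uses $O(K\Lambda(\Lambda+\log K))$ rounds and $\operatorname{poly}(K,1/\tau,1/\zeta)$ queries. It returns $\hat p\in\mathcal P_1$ and $\hat q\in\mathcal P_2$, and with probability at least $1-\zeta$,*
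$$\|2y-\log\pi^*\|_\infty\le\frac{12\Lambda}{K},\qquad\mathrm{KL}(\hat p\|\hat q)-D(y)\le\frac{18\Lambda}{K^2}.$$

*Proof.* Stage $k$ has $J=O(\Lambda+\log K)$ phases of $O(k\Lambda)$ rounds each. Summing over $k$ gives the round count.

We estimate $\psi^1,\psi^2$ by sample means, which are positive. Their arguments have coordinates at most $\Lambda/2$, so each sampled coordinate has second moment at most $e^\Lambda\Gamma(1/2)\le4/\tau$. By Chebyshev's inequality and a union bound, polynomially many samples make all estimates accurate with probability at least $1-\zeta$, including those of Step 3. We work on this event.

We claim that stage $k$ starts with $\|y-y^*\|_\infty\le12\Lambda/k$ and ends with $\|y-y^\circ\|_\infty\le\eta$, where $y^\circ$ is the minimizer for that stage. The starting condition holds for $k=2$, since $\|y^*\|_\infty\le\Lambda/2$.

Suppose it holds at stage $k$. Proposition 1 and Lemma 2 give $y^\circ\in X$. As $0\le F\le4ne^{\Lambda/2}$ on $X$, Proposition 2 shows that the stage ends with
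$$F(y)-F(y^\circ)\le2^{-J}\cdot4ne^{\Lambda/2}+6\rho\delta\le\tau\eta^2.$$
By (5), $\|y-y^\circ\|_\infty\le\eta$. Hence $\|y-y^*\|_\infty\le6\Lambda/k$, which is the starting condition of the next stage. For $k=K$, it is the first inequality of the theorem.

Now consider the last stage. The function $D$ is 4-Lipschitz for $\|\cdot\|_\infty$, so $D(y^\circ)\le D(y)+\Lambda/K^2$.

The Gumbel density is unimodal with maximum $1/e$. The laws of $\pm K^2y+Z$ and $\pm K^2y^\circ+Z$ are therefore within total variation $nK^2\eta/e\le\tau/(2K^2)$. So $\hat p,\hat q$ differ from $p^\circ,q^\circ$ by at most $\tau/K^2$ in each coordinate. On $\mathcal P_1\times\mathcal P_2$, we have $|\partial_{p_i}\mathrm{KL}|\le2\Lambda$ and $|\partial_{q_i}\mathrm{KL}|\le p_i/\tau$. Since $n\tau\le1$,
$$\mathrm{KL}(\hat p\|\hat q)\le\mathrm{KL}(p^\circ\|q^\circ)+3\Lambda/K^2.$$
Proposition 1 now gives the second inequality. ∎

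**Remark 1.** One run serves all thresholds. With $\gamma=12\Lambda/K$, every rejection region $\{e^{2y}>t\}$ lies between the minimax regions $\{\pi^*>te^{\gamma}\}$ and $\{\pi^*>te^{-\gamma}\}$.

## 5 Computing upper entropy

We now remove assumption (3).

### 5.1 Upper entropy and KL divergence

**Theorem 2.** *Let $\epsilon\in(0,1)$, and let $\mu_1,\mu_2$ be 2-monotone with $\bar\mu_2(\{i\})\ge\sigma>0$ for all $i$. Using $O(\epsilon^{-1/2}\log^{5/2}\frac n{\epsilon\sigma})$ rounds and $\operatorname{poly}(\frac n{\epsilon\sigma})$ queries, one can find $p\in\mathcal P_1$, $q\in\mathcal P_2$ and a number $L$ such that*
$$L\le\underline{\mathrm{KL}}(\mu_1\|\mu_2)\le\mathrm{KL}(p\|q).$$
*This interval has length at most $\epsilon$ with probability at least $2/3$.*

*In particular, for every 2-monotone $\mu$, one obtains $p\in\mathcal P(\mu)$ and $U\ge\mathrm{UE}(\mu)$ in $O(\epsilon^{-1/2}\log^{5/2}(n/\epsilon))$ rounds, with $U-H(p)\le\epsilon$ with probability at least $2/3$.*

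*Proof.* Let $\lambda=c_0(\epsilon\sigma/n)^2$ for a small absolute constant $c_0$. The lower probabilities $(1-\lambda)\mu_j(A)+\lambda|A|/n$ satisfy (3) with $\tau=\lambda/n$. Run Algorithm 2 on them, with the least admissible $K$ such that $18\Lambda/K^2\le\epsilon/2$. Let $L$ be the returned value $D(y)$. By joint convexity, mixing both arguments with the uniform distribution does not increase KL. So (2) gives $L\le\underline{\mathrm{KL}}(\mu_1\|\mu_2)$.

Write $\hat p=(1-\lambda)p+\lambda/n$ and $\hat q=(1-\lambda)q'+\lambda/n$, with $p\in\mathcal P_1$ and $q'\in\mathcal P_2$. As in Vu et al., average $n$ greedy vertices, each starting with a different outcome. This gives $q^0\in\mathcal P_2$ with $q^0\ge\sigma/n$. Put
$$q=\frac{q'+(\lambda/\sigma)q^0}{1+\lambda/\sigma}\in\mathcal P_2.$$
Then $\hat q\le(1+\lambda/\sigma)q$, so $\mathrm{KL}(p\|q)\le\mathrm{KL}(p\|\hat q)+\lambda/\sigma$. Moreover,
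$$\begin{aligned}\mathrm{KL}(p\|\hat q)-\mathrm{KL}(\hat p\|\hat q)&=H(\hat p)-H(p)+\langle p-\hat p,-\log\hat q\rangle\\&\le\lambda\log n+H(\lambda,1-\lambda)+\lambda\log(n/\lambda).\end{aligned}$$
These errors total at most $\epsilon/2$ when $c_0$ is small enough, and Theorem 1 gives the first claim. For upper entropy, take $\mu_2$ uniform, $\sigma=1/n$ and $U=\log n-L$. ∎

**Remark 2.** For a belief function given by its focal sets, no sampling is needed. The gradient follows from Example 1, and the mean greedy vertex splits each mass $m(A)$ among $i\in A$ in proportion to $e^{k^2y_i}$. The algorithm is then deterministic, and each round is one pass over the focal sets.

### 5.2 The maximum entropy distribution

**Theorem 3.** *Let $\mu$ be 2-monotone with maximum entropy distribution $p^*$, and let $\gamma\in(0,1)$. Using $O(\gamma^{-1}\log^2n\log(n/\gamma))$ rounds and $\operatorname{poly}(n/\gamma)$ queries, one can find a vector $\tilde p$ such that, with probability at least $2/3$,*
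$$|\tilde p_i-p_i^*|\le\gamma\,p_i^*\qquad\text{for all }i.$$

*Proof.* We treat all outcomes in parallel, each at its own scale. First query $v_j=\bar\mu(\{j\})$ for all $j$. Fact 1 with $\alpha=p_j^*$ gives $v_j\le\bar\mu(S_\alpha)\le np_j^*$. Thus
$$v_j/n\le p_j^*\le v_j.$$

Fix $i$. If $v_i=0$, return $0$. Otherwise let $\Omega'=\{j:v_j\le nv_i\}$. For every $\alpha\le p_i^*$, the set $S_\alpha$ lies in $\Omega'$, so it is also the largest minimizer of $\bar\mu(A)-\alpha|A|$ among subsets of $\Omega'$. By Fact 1, restricting $\bar\mu$ to $\Omega'$ leaves coordinate $i$ of the entropy maximizer unchanged. In particular, $p_i^*=v_i$ if $|\Omega'|=1$.

If $|\Omega'|\ge2$, consider the upper probability
$$\nu(A)=\frac{\bar\mu(A)+v_i|A|/n}{M}\quad(A\subseteq\Omega'),\qquad M=\bar\mu(\Omega')+\frac{v_i|\Omega'|}{n}\le2n^2v_i.$$
By Fact 1 again, coordinate $i$ of its entropy maximizer is $(p_i^*+v_i/n)/M$. Its dual and the uniform distribution on $\Omega'$ satisfy (3) with $\tau=1/(2n^3)$, so $\Lambda=O(\log n)$.

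Apply Theorem 1 with $\zeta=1/(3n)$ and the least admissible $K\ge48\Lambda/\gamma$. Then $Me^{-2y_i}/|\Omega'|$ estimates $p_i^*+v_i/n$ within a factor $e^{\pm\gamma/4}$. Subtracting $v_i/n$ leaves an error of at most $2p_i^*(e^{\gamma/4}-1)\le\gamma p_i^*$. A union bound over $i$ completes the proof. ∎

In particular, Theorem 3 approximates $\max_ip_i^*=\max_{A\ne\emptyset}\mu(A)/|A|$, the ratio sought in the first step of the Abellán–Moral algorithm.

## 6 Optimality of the number of rounds

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $r,T\ge1$ be integers and $n\ge Cr^3\log^2(2r)\log(2rT)$. No randomized algorithm using at most $r$ rounds and $T$ queries achieves either of the following with probability at least $2/3$ for every 2-monotone $\mu$ on $\Omega$:*

1. *estimating $\mathrm{UE}(\mu)$ with additive error $1/(400r^2)$;*
2. *estimating $\max_ip_i^*$ with relative error $1/(20r)$.*

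With polynomially many queries, Theorems 2 and 3 are therefore optimal up to logarithmic factors whenever $\epsilon\ge n^{-2/3}\operatorname{polylog}n$ and $\gamma\ge n^{-1/3}\operatorname{polylog}n$.

The proof, in Appendix B, arranges the outcomes in a hidden path of blocks. Surplus mass at one end can be spread evenly if the path is intact, but not if it is broken in the middle. Each round reveals only one more block. The use of hidden partitions follows Balkanski and Singer (2020), and the use of nested truncations follows Chakrabarty, Chen and Khanna (2021).

## 7 Conclusion

On large spaces, approximating upper entropy takes $\epsilon^{-1/2}$ rounds and approximating its maximizer coordinatewise takes $1/\gamma$ rounds, up to logarithmic factors. The same method handles the smallest KL divergence between two credal sets, one of the directions suggested by Vu et al.

Our results concern rounds. The query counts are polynomial but large, and we report no experiments. For two credal sets, the query counts also depend polynomially on $1/\tau$ or $1/\sigma$. It would be useful to make that dependence logarithmic, and to find the right number of rounds for errors below the range of Theorem 4.

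## References

- J. Abellán and S. Moral (2006). An algorithm to compute the upper entropy for order-2 capacities. *Int. J. Uncertainty, Fuzziness and Knowledge-Based Systems* 14.
- J. Abernethy, C. Lee, A. Sinha and A. Tewari (2014). Online linear optimization via smoothing. *COLT*.
- J. Abernethy, C. Lee and A. Tewari (2015). Fighting bandits with a new kind of smoothness. *NeurIPS*.
- E. Balkanski and Y. Singer (2020). A lower bound for parallel submodular minimization. *STOC*.
- J. Blikstad and T.-W. Tu (2024). Efficient matroid intersection via a batch-update auction algorithm. arXiv:2410.14901.
- D. Chakrabarty, Y. Chen and S. Khanna (2021). A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. arXiv:2111.07474.
- D. Chakrabarty, A. Graur, H. Jiang and A. Sidford (2022). Improved lower bounds for submodular function minimization. arXiv:2207.04342.
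- D. Chakrabarty, A. Graur, H. Jiang and A. Sidford (2023). Parallel submodular function minimization. arXiv:2309.04643.
- J. Duchi, P. Bartlett and M. Wainwright (2012). Randomized smoothing for stochastic optimization. *SIAM J. Optimization* 22.
- S. Fujishige (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research* 5.
- S. Fujishige (2005). *Submodular Functions and Optimization*, 2nd ed. Elsevier.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. American Statistical Association* 58.
- P. Huber and V. Strassen (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics* 1.
- E. Hüllermeier and W. Waegeman (2021). Aleatoric and epistemic uncertainty in machine learning: an introduction to concepts and methods. *Machine Learning* 110.
- A. Jambulapati, Y. Jin, A. Sidford and K. Tian (2022). Regularized box-simplex games and dynamic decremental bipartite matching. *ICALP*.
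- G. Klir (2006). *Uncertainty and Information*. Wiley.
- Y. Nesterov (2005). Smooth minimization of non-smooth functions. *Mathematical Programming* 103.
- T. D. Nguyen and A. Ene (2024). Multiplicative weights update, area convexity and random coordinate descent for densest subgraph problems. *ICML*.
- J. Sherman (2017). Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*.
- T.-A. Vu, S. Destercke and F. Pichon (2026). Upper entropy for 2-monotone lower probabilities. arXiv:2603.23558.

## Appendix A. Proof of Proposition 2

All of $z_t,y_t,\theta_t$ lie in $X$. Let $L_t\le G$ be the affine function tangent to $G$ at $(\theta_t,w_t)$, with gradient $(b_t,a_t)$. Define
$$\begin{aligned}\ell_t(x)&=L_t(x,0)+\langle\hat b_t-b_t,x-z_{t+1}\rangle+\rho\delta,\\M_t(x)&=sF(y_0)+\sum_{j<t}\ell_j(x),\\V_t(x)&=\frac{(x-z_t)^2-2(x-y_0)^2}{4\rho}.\end{aligned}$$
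The function $\ell_t$ has slope $\hat b_t$ and is at most $F+2\rho\delta$ on $X$. Also, $w_t=V_t(z_t)/s_{t+1}$.

**Part 1: an invariant.** We prove that
$$s_t\,G\big(y_t,V_t(x)/s_t\big)\le M_t(x)\qquad\text{for all }x\in X.\tag{8}$$
For $t=0$, this holds because $V_0\le0$ and $G$ is nondecreasing in $w$.

Assume (8) at step $t$. Fix $x\in X$ and write $z=z_{t+1}$, $h=x-z$ and $d=z-z_t$. The point $P=(y_{t+1},V_{t+1}(x)/s_{t+1})$ differs from $(\theta_t,w_t)$ by
$$u=\frac d{s_{t+1}},\qquad v=\frac{V_{t+1}(x)-V_t(z_t)}{s_{t+1}}.$$
Since $X$ has sides at most $\rho$, we have $|V_{t+1}(x)-V_t(z_t)|\le|h|/4+|x-z_t|$. Hence
$$|u|+|v|\le\frac{2(|h|+|d|)}{s_{t+1}}\le\frac{4\rho}s\le\frac1{16k^2}.$$
So (4) applies. As $16k^2/s\le1/(4\rho)$, it gives
$$s_{t+1}G(P)\le s_{t+1}L_t(P)+\frac{\langle a_t,h^2+d^2\rangle}{4\rho}.\tag{9}$$
Because $L_t$ is affine and at most $G$, applying (8) at the point $z$ gives
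$$\begin{aligned}s_{t+1}L_t(P)&=s_tL_t\big(y_t,V_t(z)/s_t\big)+L_t(z,0)+\langle a_t,V_{t+1}(x)-V_t(z)\rangle\\&\le M_{t+1}(z)-\rho\delta+\langle a_t,V_{t+1}(x)-V_t(z)\rangle.\end{aligned}\tag{10}$$
Expanding the squares shows that
$$V_{t+1}(x)-V_t(z)+\frac{h^2+d^2}{4\rho}=-\frac{h(z-y_0)}\rho.$$
The coordinates of this vector are at most $\rho$ in absolute value. Combining (9) and (10), and replacing $a_t$ by $\hat a_t$ at a cost of at most $\rho\delta$, we get
$$s_{t+1}G(P)\le M_{t+1}(z)-\langle\hat a_t(z-y_0)/\rho,\,h\rangle.$$
By construction, $z$ minimizes $M_{t+1}(x')+\langle\hat a_t,(x'-y_0)^2\rangle/(2\rho)$ over $x'\in X$. Its first-order condition gives
$$-\langle\hat a_t(z-y_0)/\rho,\,h\rangle\le\langle\nabla M_{t+1},h\rangle=M_{t+1}(x)-M_{t+1}(z).$$
This proves (8) at step $t+1$.

**Part 2: contraction.** Let $y=y_{3s}$, $\Delta=F(y)-F(y^\circ)$ and $\Delta_0=F(y_0)-F(y^\circ)$. Put $a=\nabla_wG(y,0)$ and $v=(y^\circ-y_0)^2/(8\rho s)$.

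Apply (8) with $t=3s$ and $x=y^\circ$. Since $V_{3s}(y^\circ)/(4s)\ge-v$, convexity and monotonicity give
$$F(y)-\langle a,v\rangle\le G(y,-v)\le\tfrac14F(y_0)+\tfrac34F(y^\circ)+\tfrac32\rho\delta.$$
That is,
$$\Delta\le\tfrac14\Delta_0+\langle a,v\rangle+\tfrac32\rho\delta.\tag{11}$$

It remains to bound $\langle a,v\rangle$. We have $0\le v\le1/(512k^2)$, and the gradient of $G$ at $(y^\circ,0)$ is $(0,2c)$. By convexity at $(y^\circ,0)$ and by (4) at $(y,0)$,
$$F(y^\circ)-8\langle c,v\rangle\le G(y,-4v)\le F(y)-3\langle a,v\rangle.$$
Since $\rho s\ge64k^2\rho^2\ge64$, inequality (5) gives $8\langle c,v\rangle\le\Delta_0/64$. Therefore $\langle a,v\rangle\le\Delta/3+\Delta_0/192$. Substituting in (11) yields $\Delta\le\Delta_0/2+3\rho\delta$. ∎

## Appendix B. Proof of Theorem 4

**Part 1: the instances.** Let $\ell=\lfloor n/(2r)\rfloor$ and $n'=2r\ell$. Partition $\{1,\dots,n'\}$ uniformly at random into blocks $\Omega_1,\dots,\Omega_{2r}$ of size $\ell$. For an event $A$, put $x_t=|A\cap\Omega_t|/\ell$. Define
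$$\delta=\frac1{16r(1+\log 2r)},\qquad N_t=2r-t+\tfrac12,$$
$$\theta_{2r}=1-2\delta,\qquad\theta_t=\theta_{t+1}-2\delta/N_t\quad(t<2r).$$
Since $\sum_{t<2r}1/N_t\le\log2r$, the number $\theta=\theta_1$ is at least $1-1/(8r)$. Also,
$$\theta_tN_t=\theta_{t+1}N_{t+1}+\theta_{t+1}-2\delta.\tag{12}$$

In the *intact* instance, let $f_t=\min\{x_t+x_{t+1},1\}$ for $t<2r$. In the *broken* instance, replace only $f_r$ by $\min\{x_r,\frac12\}+\min\{x_{r+1},\frac12\}$. In both, set
$$h_{2r}=\min\{x_{2r},\theta_{2r}/2\},\qquad h_t=\min\{f_t+h_{t+1},\theta_tN_t\},\qquad\bar\mu(A)=\frac{x_1+h_1}{1+\theta N_1}.$$
Sums and truncations of monotone submodular functions are monotone and submodular, so $\bar\mu$ has both properties. Outcomes outside the blocks have upper probability zero.

**Part 2: balanced queries.** Let $L_t=x_t+2\sum_{j>t}x_j$, whose coefficients sum to $2N_t$. We claim that if $x_t,\dots,x_{2r}$ differ pairwise by at most $\delta$, then in both instances
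$$h_t=\min\{L_t,\theta_tN_t\}.\tag{13}$$
This is clear for $t=2r$. We proceed by downward induction, with two cases.

- Suppose $L_{t+1}<\theta_{t+1}N_{t+1}$. Some $x_j$ with $j>t$ is below $\theta_{t+1}/2$, so $x_t,x_{t+1}\le1/2$. Then $f_t=x_t+x_{t+1}$ and $f_t+h_{t+1}=L_t$.
- Otherwise, some $x_j$ with $j>t$ is at least $\theta_{t+1}/2$, so $x_t,x_{t+1}\ge\theta_{t+1}/2-\delta$. Then $f_t\ge\theta_{t+1}-2\delta$, and (12) gives $L_t\ge f_t+h_{t+1}\ge\theta_tN_t$.

This proves (13). Taking $A=\Omega$ shows that $\bar\mu(\Omega)=1$, so both instances define 2-monotone lower probabilities.

**Part 3: the answers differ.** Consider the intact instance. Downward induction gives
$$h_t\ge\theta\Big(\sum_{j=t}^{2r-1}f_j+\min\{x_{2r},\tfrac12\}\Big),$$
because the bracket is at most $N_t$. Let
$$\lambda=\frac{1+\theta N_1}{2r}=\theta+\frac{1-\theta/2}{2r},\qquad\alpha_t=\frac{t(\lambda-\theta)-(1-\theta)}\theta.$$
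Then $0\le\alpha_1\le\dots\le\alpha_{2r}=1/2$. We have $f_t\ge\alpha_tx_t+(1-\alpha_t)x_{t+1}$ and $\min\{x_{2r},\frac12\}\ge x_{2r}/2$. Collecting coefficients gives $x_1+h_1\ge\lambda\sum_tx_t$. So the uniform distribution on $\{1,\dots,n'\}$ lies in the credal set, and
$$\mathrm{UE}(\mu)=\log n',\qquad\max_ip_i^*=1/n'.$$

In the broken instance, take $A=\Omega_{r+1}\cup\dots\cup\Omega_{2r}$. Then $x_1+h_1\le r$, while $1+\theta N_1\ge2r+1/4$. Hence $\bar\mu(A)\le1/2-1/(18r)$. Pinsker's inequality and averaging over the first $r$ blocks give
$$\mathrm{UE}(\mu)\le\log n'-\frac1{162r^2},\qquad\max_ip_i^*\ge\frac{1+1/(9r)}{n'}.$$
At the accuracies in the theorem, no output is correct for both instances.

**Part 4: indistinguishability.** Fix the algorithm's random draws. Define an *ideal run*, stopped after at most $T$ queries, in which the queries of round $t\le r$ are answered by substituting (13) for $h_t$. These answers depend only on $\Omega_1,\dots,\Omega_t$. They involve only $f_1,\dots,f_{t-1}$, so they are the same for both instances.

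The queries of round $t$ in the ideal run are thus determined by $\Omega_1,\dots,\Omega_{t-1}$. Given these blocks, each later block is a uniformly random $\ell$-subset of the remaining outcomes in $\{1,\dots,n'\}$. For a fixed query, $x_t,\dots,x_{2r}$ have a common conditional mean. By Hoeffding's inequality for sampling without replacement (Hoeffding, 1963), each deviates from it by more than $\delta/2$ with probability at most $2e^{-\ell\delta^2/2}$.

Hence every query of the ideal run satisfies the hypothesis of (13), except with probability $4rTe^{-\ell\delta^2/2}$. This is at most $1/4$ when $C$ is large enough. Outside that event, both actual runs coincide with the ideal run and return the same output.

The failure probabilities on the two instances therefore sum to at least $3/4$, on average over the partition. Some instance has failure probability greater than $1/3$. ∎
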